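\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\Ev}{\mathcal{E}_{\mathrm{val}}}
\newcommand{\Eg}{\mathcal{E}_{\mathrm{grad}}}
\newcommand{\Es}{\mathcal{E}_{\mathrm{stat}}}
\allowdisplaybreaks

\title{Logarithmic Minimax Rates for Off-Policy Optimization\\ of Distortion Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy learning of a distortion risk measure (DRM) in episodic Markov decision processes whose actions affect the rewards but not the transitions. For the mean, such problems are free of the curse of horizon. We show that no other smooth DRM shares this property. For every smooth distortion other than the identity, the minimax squared errors of estimating the DRM, estimating its policy gradient, and finding a stationary point scale as $\log M_s/\log n$. Here $n$ is the number of episodes and $M_s$ bounds the importance sampling ratio of an episode. The rate holds from $n$ polynomial in the horizon up to $n=M_s^{1-\eta}$, for any fixed $\eta>0$. The lower bound applies to all algorithms, and a policy gradient algorithm based on deconvolution attains it.
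\end{abstract}

\section{Introduction}
In off-policy reinforcement learning (RL), a target policy is evaluated and improved using episodes from a behavior policy. The standard correction weights an episode by a product of action probability ratios. This product can be exponential in the length of the episode, a difficulty known as the curse of horizon. For the mean of the cumulative reward, the product can often be avoided, because each reward can be reweighted separately \cite{precup,liu,xie}.

A distortion risk measure (DRM) depends on the whole distribution of the cumulative reward. Vijayan and Prashanth \cite{vp} derived a policy gradient theorem for smooth DRMs and an off-policy algorithm, DRM-OffP-LR, that uses the full product. With $m$ episodes, their gradient estimate has mean squared error (MSE) $O(M_s^4/m)$, where $M_s$ bounds the product. Their convergence bound inherits the factor $M_s^4$. Neither bound depends on the number of states.

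In this paper, we ask how much of the dependence on $M_s$ is caused by the distortion. To isolate it, we consider Markov decision processes (MDPs) in which the actions do not affect the transitions. An example is a small trader who takes one-period positions in a market and observes only the profit of the position taken. In such an MDP, every policy has the same state distribution, and the gradient of the mean can be estimated from $n$ episodes with MSE $O(1/n)$, with no factor $M_s$.

We show that any nonlinearity in the distortion turns this rate into $\log M_s/\log n$. The lower bound holds for all algorithms, and it also applies to finding a stationary point. For $n$ up to a fixed power of $M_s$, it holds even if the behavior policy is uniform on two actions and every target probability is within one percent of it. We give a matching algorithm, which estimates the characteristic function of the cumulative reward from one-step ratios. We also show that the factor $M_s^4$ in \cite{vp} can be lowered to $M_s$, and to no smaller power.

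\textit{Related work.}
In \cite{vp2}, DRMs and mean-variance objectives are optimized in a common framework of smooth risk measures. In \cite{pachal}, an on-policy Newton method is given for distortion riskmetrics. Importance sampling estimates of the reward distribution are studied in \cite{chandak,huang}. The closest lower bounds are those of Huang et al.\ \cite{huang}. They show that importance sampling is minimax optimal for the distribution function when $n$ is large, give a lower bound that covers conditional value-at-risk (CVaR) and the mean, and leave general risk functionals open. The product of ratios can be avoided under Bellman completeness \cite{wu}, or when the distribution function is itself additive over the actions \cite{chaudhari}. For one-step problems, Lipschitz risk functionals can be learned at the same rate as the mean \cite{wan}. Lower bounds for risk-neutral policy gradient methods appear in \cite{paczolay}.

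Our results differ from these works in three ways.\\
(i) Our lower bound covers every smooth distortion other than the identity, as well as CVaR, on a class of MDPs where the mean and the variance are easy. It therefore separates the two objectives of \cite{vp2}, and shows that the conclusion of \cite{wan} does not extend to long episodes.\\
(ii) The importance sampling bounds in \cite{vp,vp2,huang} are informative only when $n$ exceeds the second moment of the episode ratio, which can be of order $M_s$. We find the minimax rate below this threshold. We are not aware of an earlier result of this kind.\\
(iii) Our upper bound needs no model class, and uses only the additivity of the reward.

Several of our tools come from other areas. Band-limited kernels and logarithmic rates are classical in deconvolution \cite{carroll,fan}. For a deterministic target policy, our product estimate is the inversion of an erasure channel used in population recovery \cite{psw}. The lower bound uses priors with matching moments \cite{lns,cailow}. Lemmas \ref{lm:priors} and \ref{lm:erasure} are explicit forms of the linear approximate degree of majority \cite{paturi} and of its link to bounded indistinguishability \cite{bivw}.

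Section \ref{sec:pblm} sets up the problem, and Section \ref{sec:alg} describes the estimates and the algorithm. Section \ref{sec:main} states the minimax bounds, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:pblm}
\subsection{DRM-sensitive MDP}
We follow the notation of \cite{vp}. The MDP has finitely many states and actions, a fixed initial state, a terminal state, transition probabilities $p$, rewards $r(s,a,s')\in[-1,1]$, and a discount factor $\gamma\in(0,1]$. The target policies are $\{\pi_\theta,\theta\in\R^d\}$ and the behavior policy is $b$. For an episode of length $T$, let
\[
X_t=\gamma^t r(S_t,A_t,S_{t+1}),\quad
w_t=\frac{\pi_\theta(A_t|S_t)}{b(A_t|S_t)},\quad
\psi^\theta=\prod_{t<T}w_t,\quad
\nabla l_t=\nabla\log\pi_\theta(A_t|S_t).
\]
A distortion function $g:[0,1]\to[0,1]$ is non-decreasing and fixes $0$ and $1$. We make the following assumptions, for all $\theta$ and all episodes.
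\begin{itemize}
\item[(A1)] $T\le M_e$, where $M_e\ge2$ is an integer.
\item[(A2)] $\pi_\theta(a|s)>0$, $\|\nabla\log\pi_\theta(a|s)\|\le M_d$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$ for all $s,a$.
\item[(A3)] $|g'|\le M_{g'}$ and $|g''|\le M_{g''}$ on $(0,1)$.
\item[(A4)] $w_t\le M_b$ and $\psi^\theta\le M_s$, where $1<M_s\le M_b^{M_e}$.
\item[(A5)] The transition probabilities do not depend on the action.
\end{itemize}
The analysis in \cite{vp} uses (A1)--(A3) and the bound $M_s$. Properness of the policies does not imply (A1), so we assume it, as in \cite{vp2}. The bound $M_b$ and (A5) restrict the class, and hence strengthen a lower bound. We extend $g'$ to $[0,1]$ by continuity and write $M_g=M_{g'}+M_{g''}\ge1$.

Let $R^\theta=\sum_{t<T}X_t$ be the cumulative reward under $\pi_\theta$, let $F$ be its cumulative distribution function (CDF), and let $I=[-M_e,M_e]$. The DRM is
\[
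\rho_g(\theta)=\int_I g(1-F(x))\,dx-M_e .
\]
Under (A1)--(A3), Lemma 1 and Theorem 1 of \cite{vp} state that
\begin{equation}\label{eq:pg}
\nabla F(x)=\E\Big[\1\{R^\theta\le x\}\sum_{t<T}\nabla l_t\Big],\qquad
\nabla\rho_g(\theta)=-\int_I g'(1-F(x))\nabla F(x)\,dx .
\end{equation}
Lemma 2 of \cite{vp} states that $\nabla\rho_g$ is Lipschitz with constant $L_{\rho'}=2M_e^2(M_hM_{g'}+M_eM_d^2M_g)$. Under $\pi_\theta$, the scores $\nabla l_t$ are martingale differences. Hence
\begin{equation}\label{eq:score}
\E\Big\|\sum_{t<T}\nabla l_t\Big\|^2\le M_eM_d^2,\qquad \|\nabla F(x)\|\le M_d\sqrt{M_e}\quad\text{for all }x\in\R.
\end{equation}

\subsection{Minimax errors}
An algorithm knows $g$, $\gamma$, $p$, $b$, the policy class and the constants above, but not the reward function. It observes the states, actions and rewards of $n$ independent episodes from $b$, and it may be randomized.

\begin{definition}
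The minimax errors of evaluation, gradient estimation and optimization are
\begin{gather*}
\Ev(n)=\inf\sup\E|\hat\rho-\rho_g(\theta)|^2,\qquad
\Eg(n)=\inf\sup\E\|\widehat\nabla\rho-\nabla\rho_g(\theta)\|^2,\\
\Es(n)=\inf\sup\E\|\nabla\rho_g(\hat\theta)\|^2 .
\end{gather*}
The infima are over algorithms with outputs $\hat\rho$, $\widehat\nabla\rho$ and $\hat\theta$, respectively. The suprema are over all MDPs and policies that satisfy (A1)--(A5). In the first two cases, they are also over $\theta$, which is given to the algorithm.
\end{definition}
The quantity $\E\|\nabla\rho_g(\hat\theta)\|^2$ is the measure of stationarity used in \cite{vp}.

\section{Off-policy DRM gradient algorithms}\label{sec:alg}
The lemmas of this section are proved in Section \ref{sec:proofs}.

\subsection{Estimation with the episode ratio}
Given $m$ episodes from $b$, let $H(x)$ be the sample mean of $\1\{\sum_tX_t\le x\}\psi^\theta$, truncated at $1$. Let $\widehat\nabla H(x)$ be the sample mean of $\1\{\sum_tX_t\le x\}\psi^\theta\sum_t\nabla l_t$. The estimate of \cite{vp}, in its integral form, is $\widehat\nabla^H\rho_g(\theta)=-\int_Ig'(1-H)\widehat\nabla H\,dx$. A direct variance calculation improves its guarantee.

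\begin{lemma}\label{lm:lr}
Under (A1)--(A4), $\;\E\|\widehat\nabla^H\rho_g(\theta)-\nabla\rho_g(\theta)\|^2\le 4M_g^2M_e^3M_d^2M_s/m$.
\end{lemma}

\subsection{Estimation by deconvolution}
For an episode from $b$ and a frequency $\omega\in\R$, define
\[
Z(\omega)=\prod_{t<T}\big(1+w_t(e^{i\omega X_t}-1)\big).
\]
This is an unbiased estimate of the characteristic function of $R^\theta$, and its variance is small at low frequencies.

\begin{lemma}\label{lm:Z}
Assume (A1)--(A5), and let $V=M_b\log M_s$. Then $\E Z(\omega)=\E e^{i\omega R^\theta}$, and
\[
\E|Z(\omega)-1|^2\le M_bM_e^2\omega^2e^{V\omega^2},\qquad
\E\|\nabla Z(\omega)\|^2\le M_d^2M_bM_e^2\omega^2e^{V\omega^2}.
\]
\end{lemma}

We remove the high frequencies with the probability density
\begin{equation}\label{eq:K}
K(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4,\qquad K_\tau(x)=\frac1\tau K\Big(\frac x\tau\Big).
\end{equation}
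The characteristic function $\kappa$ of $K$ vanishes outside $[-1,1]$. The second moment of $K$ is $12$, so $\int|x|K(x)dx\le4$. Let $\bar Z$ be the sample mean of $Z$ over $m$ episodes, and set
\begin{equation}\label{eq:Fhat}
\tau^2=\frac{2M_b\log M_s}{\log m},\qquad
\hat F(x)=\int_{-\infty}^xK_\tau(y)\,dy-\frac1{2\pi}\int_{-1/\tau}^{1/\tau}e^{-i\omega x}\kappa(\tau\omega)\frac{\bar Z(\omega)-1}{i\omega}\,d\omega .
\end{equation}
The function $\hat F$ is real. Let $\bar F$ be its projection on $[0,1]$, and define
\begin{equation}\label{eq:est}
\hat\rho_g(\theta)=\int_Ig(1-\bar F)\,dx-M_e,\qquad
\widehat\nabla\rho_g(\theta)=-\int_Ig'(1-\bar F)\nabla\hat F\,dx .
\end{equation}

\begin{lemma}\label{lm:mse}
Assume (A1)--(A5) and $M_e^6\le m\le M_s$. Then
\[
\E|\hat\rho_g(\theta)-\rho_g(\theta)|^2\le25M_g^2\tau^2,\qquad
\E\|\widehat\nabla\rho_g(\theta)-\nabla\rho_g(\theta)\|^2\le81M_g^2M_eM_d^2\tau^2 .
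\]
\end{lemma}

\subsection{DRM optimization}
The algorithm DRM-OffP-DC takes an iteration limit $N$ and a batch size $m$.
\begin{enumerate}
\item Choose any $\theta_0$.
\item For $k=0,\dots,N-1$, take $m$ new episodes from $b$, compute \eqref{eq:est}, and set $\theta_{k+1}=\theta_k+\widehat\nabla\rho_g(\theta_k)/L_{\rho'}$.
\item Return $\theta_R$, with $R$ uniform on $\{0,\dots,N-1\}$.
\end{enumerate}

\section{Main results}\label{sec:main}
We first record the risk-neutral benchmark. Under (A5), $\sum_tw_tX_t$ and $\sum_tw_tX_t\nabla l_t$ are unbiased for $\E R^\theta$ and its gradient. Let $M_r=\sum_{t<M_e}\gamma^t$. Since $\E w_t^2\le M_b$, the identity distortion has
\begin{equation}\label{eq:mean}
\Ev(n)\le M_bM_r^2/n,\qquad \Eg(n)\le M_bM_r^2M_d^2/n .
\end{equation}
Inequality \eqref{eq:ascent} below, with $N=m=\lfloor\sqrt n\rfloor$, then gives $\Es(n)=O(1/\sqrt n)$, with a constant that is polynomial in $M_e$ and free of $M_s$. The second moment of $R^\theta$ is also easy to estimate, since $-Z''(0)$ is unbiased for it and bounded by $M_b^2M_e^2$. Every other DRM satisfying (A3) behaves differently.

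\begin{theorem}[Lower bound]\label{tm:lower}
Let $g$ satisfy (A3) and differ from the identity, and let $M_b>1$ and $\eta\in(0,1)$. There are $c,n_0>0$, depending only on $g$, $M_b$ and $\eta$, such that for $n_0\le n\le M_s^{1-\eta}$,
\[
\Ev(n)\ge c\,\gamma^{2M_e}\frac{\log M_s}{\log n},\qquad
\min\{\Eg(n),\Es(n)\}\ge c\,\gamma^{2M_e}\min\{M_eM_d^2,M_h\}\frac{\log M_s}{\log n}.
\]
The hard instances have two actions, a scalar parameter and $O(M_en^2)$ states. If $n\le M_s^c$, their behavior policy is uniform, and $|w_t-1|\le\min\{M_b-1,1/2\}$ at every step.
\end{theorem}

\begin{theorem}[DRM-OffP-DC]\label{tm:upper}
Let $M_e^9\le n\le M_s$. The estimates \eqref{eq:est} with $m=n$ give
\[
\Ev(n)\le50M_g^2M_b\frac{\log M_s}{\log n},\qquad
\Eg(n)\le162M_g^2M_bM_eM_d^2\frac{\log M_s}{\log n}.
\]
If $M_h\le M_eM_d^2$, then DRM-OffP-DC with $N=M_e^3$ and $m=\lfloor n/N\rfloor$ gives
\[
\Es(n)\le388M_g^2M_bM_eM_d^2\frac{\log M_s}{\log n}.
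\]
\end{theorem}

The two theorems match when the episodes are no longer than the effective horizon and $M_h=M_eM_d^2$. At this value of $M_h$, the two terms of $L_{\rho'}$ have the same order.

\begin{corollary}\label{cr:rate}
Let $g$, $M_b$ and $\eta$ be as in Theorem \ref{tm:lower}. Suppose that $\gamma^{M_e}\ge1/2$, $M_h=M_eM_d^2$, and $\max\{n_0,M_e^9\}\le n\le M_s^{1-\eta}$. Then, up to factors depending only on $g$, $M_b$ and $\eta$,
\[
\Ev(n)\asymp\frac{\log M_s}{\log n},\qquad
\Eg(n)\asymp\Es(n)\asymp M_eM_d^2\,\frac{\log M_s}{\log n}.
\]
\end{corollary}

For instance, suppose that only the one-step ratios are constrained, so that $M_s=M_b^{M_e}$. The gradient error is then of order $M_e^2M_d^2/\log n$, against $O(M_e^2M_d^2/n)$ for the mean. Taking $n\approx M_s^{(1+a)/2}$ shows that no gradient estimate has MSE at most $\mathrm{poly}(M_e)M_s^a/n$ with $0\le a<1$. Thus the power of $M_s$ in Lemma \ref{lm:lr} is optimal, even under (A5).

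A fixed discount factor close to $1$ does not restore the rate $1/n$ either. To see this, apply Theorem \ref{tm:lower} with $M_s=n^{1/(1-\eta)}$ and $M_e=\lceil\log M_s/\log M_b\rceil$, for arbitrarily small $\eta$.

\begin{corollary}
Fix $\gamma<1$, $M_d,M_h>0$, and $g,M_b$ as in Theorem \ref{tm:lower}. The supremum over $M_e$ and $M_s$ of each of the three errors is at least $n^{-a-o(1)}$, where $a=2\log(1/\gamma)/\log M_b$.
\end{corollary}

For $\gamma=0.99$ and $M_b=2$, we have $a<0.03$. In contrast, \eqref{eq:mean} is $O(1/n)$ uniformly in $M_e$ and $M_s$.

The proof of Theorem \ref{tm:lower} has two further consequences. First, it uses the smoothness of $g$ only near two points with different slopes, so the theorem also holds for CVaR. Second, the bound on $\Eg$ involves only the policy and its derivative at $\theta=0$. Suppose that (A4) is imposed only at the parameter whose gradient is wanted, which is all that Lemma \ref{lm:mse} uses. Then the hard policy can be replaced by a logistic one with the same value and derivative at $0$, and the bound holds with the factor $M_eM_d^2$ already for $M_h=M_d^2$.

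\section{Proofs}\label{sec:proofs}
\subsection{Upper bounds}

\begin{proof}[Proof (Lemma \ref{lm:lr})]
Before truncation, the two sample means are unbiased for $F(x)$ and $\nabla F(x)$, and truncation does not increase the error. Using $(\psi^\theta)^2\le M_s\psi^\theta$, a change of measure and \eqref{eq:score},
\[
\E|H(x)-F(x)|^2\le M_s/m,\qquad \E\|\widehat\nabla H(x)-\nabla F(x)\|^2\le M_sM_eM_d^2/m .
\]
By \eqref{eq:pg} and \eqref{eq:score},
\[
\|\widehat\nabla^H\rho_g-\nabla\rho_g\|\le\int_I\Big(M_{g'}\|\widehat\nabla H-\nabla F\|+M_{g''}M_d\sqrt{M_e}\,|H-F|\Big)dx .
\]
Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lm:Z})]
By (A5), the law of the state sequence does not depend on the policy. Condition on this sequence. The actions are then independent, with laws $b(\cdot|S_t)$ or $\pi_\theta(\cdot|S_t)$, and $X_t$ is a function of $A_t$. Let $D_t=e^{i\omega X_t}-1$. The mean of $1+w_tD_t$ under $b$ equals the mean of $e^{i\omega X_t}$ under $\pi_\theta$. Multiplying over $t$ proves unbiasedness.

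Let $C_t=\max_a\pi_\theta(a|S_t)/b(a|S_t)\in[1,M_b]$. Every action sequence is possible, so $\prod_tC_t\le M_s$. Since $C_t-1\le C_t\log C_t$, we get $\sum_t(C_t-1)\le V$. From $2\,\mathrm{Re}\,D_t=-|D_t|^2$, $|D_t|\le|\omega|$ and $\E w_t=1$, we obtain
\[
\E|1+w_tD_t|^2=1+\E\big[w_t(w_t-1)|D_t|^2\big]\le e^{(C_t-1)\omega^2},\qquad \E|w_tD_t|^2\le M_b\omega^2 .
\]
Now write
\[
Z-1=\sum_tw_tD_t\prod_{j<t}(1+w_jD_j),\qquad
\nabla Z=\sum_t\nabla l_t\,w_tD_t\prod_{j\ne t}(1+w_jD_j).
\]
By independence, each term of the first sum has second moment at most $M_b\omega^2e^{V\omega^2}$. For the second sum, this bound is multiplied by $M_d^2$. Each sum has at most $M_e$ terms, which gives the result.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lm:mse})]
Let $F_\tau=F*K_\tau$. By Lemma \ref{lm:Z} and Fourier inversion, $\E\hat F=F_\tau$. There are finitely many possible episodes, so also $\E\nabla\hat F=\nabla F_\tau=(\nabla F)*K_\tau$. Note that $\tau^2\ge2M_b$ and $e^{V/\tau^2}=\sqrt m$. By Plancherel's theorem and Lemma \ref{lm:Z},
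\[
\E\int_\R|\hat F-F_\tau|^2dx\le\frac1{2\pi m}\int_{-1/\tau}^{1/\tau}\frac{\E|Z(\omega)-1|^2}{\omega^2}\,d\omega\le\frac{M_bM_e^2}{\sqrt m}.
\]
The same bound, multiplied by $M_d^2$, holds for $\nabla\hat F-\nabla F_\tau$. Let $e_0=\int_I|\hat F-F_\tau|dx$ and $e_1=\int_I\|\nabla\hat F-\nabla F_\tau\|dx$. The Cauchy--Schwarz inequality and $m\ge M_e^6$ give
\begin{equation}\label{eq:e01}
\E e_0^2\le2M_b\le\tau^2,\qquad \E e_1^2\le M_d^2\tau^2 .
\end{equation}

If $f$ has total variation $v$ on $\R$, then $\int|f(x-y)-f(x)|dx\le v|y|$, and so $\int|f*K_\tau-f|dx\le4\tau v$. Taking $f=F$ gives $\int_I|\bar F-F|dx\le e_0+4\tau$. Thus $|\hat\rho_g-\rho_g|\le M_{g'}(e_0+4\tau)$, and the first claim follows from \eqref{eq:e01}.

Next take $f=g'(1-F)\1_I$, whose total variation is at most $2M_{g'}+M_{g''}$. Since $K$ is even,
\[
\nabla\rho_g-\widehat\nabla\rho_g=\int_Ig'(1-\bar F)(\nabla\hat F-\nabla F_\tau)
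+\int_I\big(g'(1-\bar F)-g'(1-F)\big)\nabla F_\tau+\int_\R(f*K_\tau-f)\nabla F .
\]
By \eqref{eq:score}, the norm of the right side is at most
\[
M_{g'}e_1+M_d\sqrt{M_e}\,\big(M_{g''}(e_0+4\tau)+4\tau(2M_{g'}+M_{g''})\big).
\]
By \eqref{eq:e01}, its root mean square is at most $9M_gM_d\sqrt{M_e}\,\tau$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{tm:upper})]
The first two bounds are Lemma \ref{lm:mse} with $m=n$. For the third, smoothness gives
\[
2L_{\rho'}\big(\rho_g(\theta_{k+1})-\rho_g(\theta_k)\big)\ge\|\nabla\rho_g(\theta_k)\|^2-\|\widehat\nabla\rho_g(\theta_k)-\nabla\rho_g(\theta_k)\|^2 .
\]
Summing over $k$ and using $|\rho_g|\le M_e$, we obtain
\begin{equation}\label{eq:ascent}
\E\|\nabla\rho_g(\theta_R)\|^2\le\frac{4M_eL_{\rho'}}N+\sup_\theta\E\|\widehat\nabla\rho_g(\theta)-\nabla\rho_g(\theta)\|^2 .
\end{equation}
Here $L_{\rho'}\le4M_gM_e^3M_d^2$, so the first term is at most $16M_gM_eM_d^2$. Since $M_e^6\le m\le M_s$, Lemma \ref{lm:mse} bounds the sum by $97M_g^2M_eM_d^2\tau^2$. Finally, $m\ge\lfloor n^{2/3}\rfloor\ge\sqrt n$, so $\tau^2\le4M_b\log M_s/\log n$.
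\end{proof}

\subsection{Hiding the sign of a cumulative reward}\label{sec:hide}
The lower bound has two parts. In this subsection, we build a stretch of an episode whose total reward under the target policy has the sign of a latent integer $J$, while the data reveal almost nothing about the probability that $J>0$. In the next, we make the DRM and its gradient depend on this probability.

\begin{lemma}\label{lm:priors}
Let $\beta\in(0,1/2]$, and let $k\ge8/\beta$ be even. There are distributions $\mu_+,\mu_-$ on the odd integers in $[1-k,1+k]$ whose moments agree up to order $(1-\beta)k$, and such that $\mu_+(J>0)-\mu_-(J>0)\ge\beta^2/14$.
\end{lemma}
\begin{proof}
Choose an odd $q\in[\beta k/4,\beta k/2]$, let $T_q$ be the Chebyshev polynomial of degree $q$, and set $P(x)=(T_q(x)/(qx))^2$. This is an even polynomial of degree less than $\beta k$, with $P(0)=1$ and $0\le P(x)\le(qx)^{-2}$ on $[-1,1]$. For integers $|j|\le k/2$, let
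\[
\nu(j)=(-1)^j\binom{k}{k/2+j}P(2j/k).
\]
A $k$th finite difference annihilates polynomials of degree less than $k$. Hence $\nu$ annihilates polynomials of degree at most $(1-\beta)k$. Also,
\[
\|\nu\|_1\le\nu(0)\Big(1+2\sum_{j\ge1}\frac{k^2}{4q^2j^2}\Big)\le\frac{14\,\nu(0)}{\beta^2}.
\]
Since $\nu$ is even and sums to zero, $\sum_{j\ge0}\nu(j)=\nu(0)/2$. The distributions $\mu_\pm(2j+1)=2\max\{\pm\nu(j),0\}/\|\nu\|_1$ have the required properties.
\end{proof}

Let $\delta=\min\{M_b-1,1/2\}$, and fix $\varepsilon\in(0,\delta]$. A \emph{block} is a sequence of steps with actions $\pm1$. Each step has positive target and behavior probabilities, which do not depend on $\theta$ and whose ratio is at most $M_b$. The rewards are read from a random table, which has one entry in $[-1,1]$ for each step and action, and whose law depends on $J$.

Let $U$ be the total reward of the block under the target probabilities. The block has \emph{margin} $\lambda$ if $\p(\sgn(J)U\ge\lambda\mid J)\ge1-\varepsilon$ for every $J$. Let $Q_\pm$ be the law of the actions and rewards in one pass under the behavior probabilities, when $J\sim\mu_\pm$ and the table is drawn given $J$. We write $\TV$ for total variation distance.

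\begin{lemma}\label{lm:gauss}
Let $k$ be as in Lemma \ref{lm:priors}, and let $\ell\ge C_0k$ be an integer, where $C_0=(16000/(\delta\varepsilon))^2$. There is a block of $3\ell$ steps with margin $\lambda=\frac{\delta}{1000}\sqrt{\ell/k}$ and $\TV(Q_+,Q_-)\le e^{-k}$. Its behavior probabilities are uniform, and its ratios lie in $[1-\delta,1+\delta]$.
\end{lemma}
\begin{proof}
Set
\[
u_1=\sqrt{k/\ell}\le1,\qquad u=\frac{Ju_1}{125k},\qquad \sigma=\frac{\varepsilon\lambda}8\ge2 .
\]
Then $u_1/(125k)\le|u|\le e^{-4}u_1$. Draw $\xi_1,\dots,\xi_\ell$ from the standard normal density $\varphi$, and $\zeta$ from the density $K$ in \eqref{eq:K}, all independently. At step $t\le\ell$, action $a$ has target probability $(1+\delta a)/2$ and reward $\sin(\xi_t+ua)$. In each of the other $2\ell$ steps, both policies are uniform, and both actions earn
\[
\frac1{2\ell}\Big(\sigma\zeta-\cos u\sum_{t\le\ell}\sin\xi_t\Big),\quad\text{projected on }[-1,1].
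\]
These later rewards cancel the noise in the earlier ones. If $\sigma|\zeta|\le\ell$, the projection has no effect, and the total reward for the actions $a_1,\dots,a_\ell$ equals
\[
v=\sin u\sum_{t\le\ell}a_t\cos\xi_t+\sigma\zeta .
\]

\emph{Margin.} Under the target probabilities, $\E[a_t\cos\xi_t]=\delta e^{-1/2}>0.6\delta$. By Chebyshev's inequality, $\sum_ta_t\cos\xi_t\ge\delta\ell/2$ except with probability $100/(\delta^2\ell)\le\varepsilon/2$. By Markov's inequality, $\sigma|\zeta|\le\lambda\le\ell$ except with probability $4\sigma/\lambda=\varepsilon/2$. When both events hold,
\[
\sgn(J)U\ge\frac{u_1}{250k}\cdot\frac{\delta\ell}2-\lambda=\lambda .
\]

\emph{Total variation.} Let $y_t=\xi_t+ua_t$. The observed rewards are $\sin y_t$ and the projection of $(v-\sum_t\sin y_t)/(2\ell)$. They form a function of $(a,y,v)$ that does not involve $u$, so it suffices to compare the laws of $(a,y,v)$. Given $u$, the density of this vector under the behavior probabilities is
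\[
f_u(a,y,v)=2^{-\ell}\prod_{t\le\ell}\varphi(y_t-ua_t)\;K_\sigma(v-\Phi_u),\qquad
\Phi_u=\sin u\sum_{t\le\ell}a_t\cos(y_t-ua_t).
\]
This is an entire function of $u$. We bound its $L^1$ norm for complex $u=u'+iu''$ with $|u|\le u_1$.

First, $|\varphi(y_t-ua_t)|=\varphi(y_t-u'a_t)e^{u''^2/2}$. Second, $K=G^2$, where $G$ is real on $\R$ and has Fourier transform supported in $[-1/2,1/2]$. Plancherel's theorem gives, for real $z$,
\[
\int_\R|K(x+iz)|dx=\int_\R|G(x+iz)|^2dx\le e^{|z|}.
\]
Integrating over $v$, and substituting $y_t=\xi_t+u'a_t$, we obtain
\[
\|f_u\|_1\le e^{\ell u_1^2/2}\,\E\exp\big(|\mathrm{Im}\,\Phi_u|/\sigma\big),\qquad
\Phi_u=\sum_{t\le\ell}\sin u\,\big(a_t\cos\xi_t\cosh u''+i\sin\xi_t\sinh u''\big),
\]
where the $a_t$ are uniform and the $\xi_t$ are standard normal. The terms of $\Phi_u$ are independent and have mean zero. Their modulus is at most $\sinh u_1\cosh1\le2u_1$. Hoeffding's lemma and $\sigma\ge2$ now give
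\[
\|f_u\|_1\le2\exp\Big(\frac{\ell u_1^2}2+\frac{2\ell u_1^2}{\sigma^2}\Big)\le2e^k .
\]
Expand $f_u=\sum_ju^jc_j(a,y,v)$. Cauchy's formula on $|u|=u_1$ and Fubini's theorem give $\|c_j\|_1\le2e^ku_1^{-j}$. By Lemma \ref{lm:priors}, the terms with $j\le k/2$ have the same average under $\mu_+$ and $\mu_-$. Since $|u|\le e^{-4}u_1$ on their supports,
\[
\TV(Q_+,Q_-)\le\sum_{j>k/2}2e^ke^{-4j}\le e^{-k}.\qedhere
\]
\end{proof}

The next block has a smaller margin, but it remains hidden until $n$ is close to $M_s$.

\begin{lemma}\label{lm:erasure}
Let $k$ be as in Lemma \ref{lm:priors}. There is a block of $k+1$ steps with margin $1$ and $\TV(Q_+,Q_-)\le e^{k\,\mathrm{Ent}(\beta)}M_b^{-(1-\beta)k}$, where $\mathrm{Ent}(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$.
\end{lemma}
\begin{proof}
Draw $y\in\{\pm1\}^k$ uniformly subject to $\sum_ty_t=J-1$. At step $t\le k$, action $+1$ earns $y_t$ and action $-1$ earns $0$. Action $+1$ has target probability $1-\varepsilon/k$ and behavior probability $1/M_b$. Both ratios are at most $M_b$, since $\varepsilon\le M_b-1$. In the last step, both policies are uniform and the reward is $1$. Then $U=J$ with probability at least $1-\varepsilon$.

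Under the behavior probabilities, condition on the set of steps $t\le k$ with action $+1$, and let $j$ be its size. Given $J$, the probability of any pattern of $y$ on this set is a product of $j$ affine functions of $J$. Hence the two conditional laws agree if $j\le(1-\beta)k$. There are at most $e^{k\,\mathrm{Ent}(\beta)}$ larger sets, and each has probability at most $M_b^{-(1-\beta)k}$.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof (Theorem \ref{tm:lower})]
In the MDPs below, the state determines the time $t$. We specify undiscounted rewards in $[-1,1]$. Multiplying the reward at time $t$ by $\gamma^{M_e-t}$ gives an admissible discounted problem whose DRM is $\gamma^{M_e}$ times the original one. It therefore suffices to treat $\gamma=1$. Throughout, $n_0$ is large, and hence so are $M_s\ge n_0$ and $M_e\ge\log M_s/\log M_b$.

\emph{Step 1: constants.}
Choose $\beta\in(0,1/2]$ with $e^{\mathrm{Ent}(\beta)}M_b^{-(1-\beta)}\le M_b^{-(1-\eta/4)}$. Since $g$ is not the identity, there are $0<s_2<s_1<1$ with $g'(s_1)\ne g'(s_2)$. Let
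\[
\Delta_0=\frac{\beta^2}{14}|g'(s_1)-g'(s_2)|,\qquad
\varepsilon=\min\Big\{\delta,\;1-s_1,\;\frac{\sqrt\eta}2,\;\frac{\Delta_0}{32M_g}\Big\},
\]
\[
\ell_0=\Big\lfloor\Big(1-\frac\eta4\Big)\frac{\log M_s}{\log M_b}\Big\rfloor-1,\qquad h=M_e-1-\ell_0\ge\frac{\eta M_e}4 .
\]

\emph{Step 2: the block.}
We claim that there is a block of at most $\ell_0$ steps, with margin $\lambda$, such that
\begin{equation}\label{eq:block}
\TV(Q_+,Q_-)\le\frac1{8n},\qquad c_1\frac{\log M_s}{\log n}\le\lambda^2\le M_e,
\end{equation}
where $c_1>0$ depends only on $g$, $M_b$ and $\eta$. Let $k$ be the smallest even integer with $k\ge\log(8n)$, and let $\ell=\lfloor\ell_0/3\rfloor$. If $\ell\ge C_0k$, then Lemma \ref{lm:gauss} gives \eqref{eq:block}. This case includes all $n\le M_s^c$ for a small enough $c$.

Otherwise, $\log M_s/\log n$ is bounded by a constant, so the margin $\lambda=1$ suffices. We then use Lemma \ref{lm:erasure}, with $k$ replaced by the largest even integer less than $\ell_0$. It gives $\TV(Q_+,Q_-)\le M_b^4M_s^{-(1-\eta/2)}$, which is at most $1/(8n)$ because $n\le M_s^{1-\eta}$ and $M_s$ is large. In either case, we pad the block to $\ell_0$ steps with zero rewards.

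\emph{Step 3: the MDP.}
The first step has reward $0$, and it leads to one of several disjoint chains of $B=M_e-1$ states. A chain is traversed deterministically, and then the episode ends. Both policies are uniform unless specified otherwise.

Three chains have the constant rewards $1$, $0$ and $-1$. They are entered with probabilities $s_2$, $s_1-s_2$ and $1-s_1-\varepsilon$, respectively. The remaining probability $\varepsilon$ is divided equally among $16n^2$ \emph{active} chains, half with label $1$ and half with label $2$. Whatever the rewards on the active chains are,
\begin{equation}\label{eq:levels}
1-F(x)\in[s_1,s_1+\varepsilon]\ \text{ for }-B<x<0,\qquad
1-F(x)\in[s_2,s_2+\varepsilon]\ \text{ for }0<x<B .
\end{equation}

An active chain consists of the block, followed by $h$ more steps. In these steps, action $a$ earns $r_0a$, where $r_0=\varepsilon\lambda/\sqrt h\le1$. On a chain with label $j$, its target probability is $(1+av_j(\theta))/2$, where
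\[
v_1(\theta)=\frac\delta{2h}\sin\Omega\theta,\qquad v_2(\theta)=\frac\delta{2h}\cos\Omega\theta,\qquad \Omega=\min\{hM_d,\sqrt{hM_h}\}.
\]
The first two derivatives of the log-probabilities are bounded by $\Omega/h$ and $\Omega^2/h$, so (A2) holds. The product of the ratios over these $h$ steps is at most $e^{\delta/2}\le M_b$. Thus $\psi^\theta\le M_b^{\ell_0+1}\le M_s$, and (A4) holds. Assumptions (A1) and (A5) hold by construction.

It remains to choose the reward tables. Under hypothesis $\pm$, each chain with label $1$ draws $J$ from $\mu_\pm$, and each chain with label $2$ draws $J$ from $\mu_\mp$. Each chain then draws its table given $J$. All chains draw independently, and the tables stay fixed over the $n$ episodes. This defines two priors on finite MDPs that differ only in their reward functions.

Call a draw \emph{typical} if the following hold for each label:
\begin{itemize}
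\item the fraction of chains with $J>0$ is within $\varepsilon$ of its expectation;
\item the average over the chains of $\p(\sgn(J)U<\lambda\mid J,\text{table})$ is at most $2\varepsilon$.
\end{itemize}
By Chebyshev's inequality, a draw is typical with probability at least $7/8$ once $n\ge1/\varepsilon$.

\emph{Step 4: the hypotheses are hard to distinguish.}
The sequence of chains visited has the same law under both hypotheses. With probability at least $7/8$, no active chain is visited twice. Given such a sequence, the episodes are independent, and by \eqref{eq:block} the two laws of each episode are within $1/(8n)$ in total variation. Hence the two laws of the data are within $1/4$.

Choose the hypothesis by a fair coin. Every test is then wrong with probability at least $3/8$, and therefore
\begin{equation}\label{eq:test}
\p(\text{the test is wrong and the draw is typical})\ge1/4 .
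\end{equation}

\emph{Step 5: the gradient.}
Define
\[
g_\pm=\mu_\pm(J>0)\,g'(s_2)+\mu_\pm(J<0)\,g'(s_1)\ge0,\qquad \Delta=|g_+-g_-|\ge\Delta_0 .
\]
Fix a typical draw and any $\theta$. On a uniformly chosen chain with label $j$, let $U$ be the reward of the block under $\pi_\theta$, and let $Y$ be the reward of the next $h-1$ steps. The last $h$ actions are independent and identically distributed, and they are independent of $U$. Differentiating their probabilities one at a time gives
\[
\frac d{d\theta}\p(R^\theta>x\mid\text{label }j)=\frac{hv_j'(\theta)}2\,\p(U+Y-r_0\le x<U+Y+r_0).
\]
The last probability is $2r_0$ times the density at $x$ of $W_j=U+Y+r_0\Xi$, where $\Xi$ is independent and uniform on $(-1,1)$. By \eqref{eq:pg},
\begin{equation}\label{eq:deriv}
\rho_g'(\theta)=\frac{\varepsilon hr_0}2\sum_{j=1}^2v_j'(\theta)\,\E\,g'(1-F(W_j)).
\end{equation}

Since $h|v_j|\le1/4$, we have $\E(Y+r_0\Xi)^2\le2hr_0^2=2\varepsilon^2\lambda^2$. So $|Y+r_0\Xi|<\lambda$ except with probability $2\varepsilon^2\le\varepsilon$. By typicality, $W_j$ has the sign of $J$ except with probability $3\varepsilon$. Thus $\p(W_j>0)$ is within $4\varepsilon$ of the prior probability that $J>0$.

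Also $|W_j|<B$, so \eqref{eq:levels} applies. Under hypothesis $\pm$, the expectations in \eqref{eq:deriv} for $j=1$ and $j=2$ are therefore within $4\varepsilon M_{g'}+\varepsilon M_{g''}\le\Delta/8$ of $g_\pm$ and $g_\mp$, respectively. We conclude that, for every $\theta$,
\begin{equation}\label{eq:approx}
|\rho_g'(\theta)-A\,\Gamma_\pm(\theta)|\le\frac{A\Delta}4,\qquad
\Gamma_\pm(\theta)=g_\pm\cos\Omega\theta-g_\mp\sin\Omega\theta,\qquad
A=\frac{\varepsilon^2\delta\lambda\Omega}{4\sqrt h}.
\end{equation}

\emph{Step 6: gradient estimation and optimization.}
Given an estimate of $\rho_g'(0)$, guess the hypothesis for which $Ag_\pm$ is closer to it. If the guess is wrong and the draw is typical, \eqref{eq:approx} shows that the estimate has error at least $A\Delta/4$.

Given an output $\hat\theta$, guess the hypothesis for which $|\Gamma_\pm(\hat\theta)|$ is smaller. Since $g_\pm\ge0$, for every $\theta$ we have
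\[
\Gamma_+(\theta)^2+\Gamma_-(\theta)^2=g_+^2+g_-^2-2g_+g_-\sin2\Omega\theta\ge\Delta^2 .
\]
If the guess is wrong and the draw is typical, then $|\rho_g'(\hat\theta)|\ge A\Delta/\sqrt2-A\Delta/4\ge A\Delta/4$.

By \eqref{eq:test}, both $\Eg(n)$ and $\Es(n)$ are at least $A^2\Delta_0^2/64$. The stated bound follows from \eqref{eq:block} and $\Omega^2/h\ge(\eta/4)\min\{M_eM_d^2,M_h\}$.

\emph{Step 7: evaluation.}
From each draw, form two MDPs by changing the last $h$ rewards of the active chains. On label $2$, they become $0$. On label $1$, they become $\lambda/(2h)$ in the first MDP and $-\lambda/(2h)$ in the second, for both actions. These rewards lie in $[-1,1]$ because $M_e$ is large.

The two CDFs differ by $\varepsilon\lambda/2$ times the density of $U+\lambda\Xi/2$, where $U$ comes from label $1$. This variable has the sign of $J$ whenever $\sgn(J)U\ge\lambda$. Both CDFs satisfy \eqref{eq:levels}. By the mean value theorem and the argument of Step 5, the difference of the two DRMs is, for a typical draw, within $(\varepsilon\lambda/2)\Delta/8$ of $(\varepsilon\lambda/2)g_\pm$.

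Episodes from either MDP can be obtained from the original episodes by overwriting known rewards. So an algorithm with worst-case MSE $\mathcal E$ yields an estimate of this difference with MSE at most $4\mathcal E$. The first test of Step 6, with $\varepsilon\lambda/2$ in place of $A$, gives $4\mathcal E\ge(\varepsilon\lambda/2)^2\Delta_0^2/64$. Together with \eqref{eq:block}, this proves the bound on $\Ev(n)$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}
The dependence of off-policy DRM gradient estimation on the episode ratio can be reduced from $M_s^4$ to $M_s$. No smaller power is possible, even when the actions have no effect on the states. In that setting, fewer than $M_s^{1-\eta}$ episodes give only a logarithmic rate for every smooth distortion other than the identity, and deconvolution attains this rate.

Two questions remain open. Our bounds for optimization match in $n$ and $M_s$ for every $M_h\le M_eM_d^2$, but they differ by the factor $M_eM_d^2/M_h$, and we do not know the exact rate when $M_h$ is small. Also, our hard instances have a number of states that grows with $n$. They constrain guarantees that are free of the number of states, such as those of \cite{vp}, and it would be useful to know how the rate improves as the state space shrinks.

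\end{document}
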